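# Learning from One Generation per Prompt with an Inexact Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

$A^\star$-PO fine-tunes a language model from one generation per prompt by regressing against a precomputed estimate of the optimal value $V^\star$. Its guarantee has an error floor that grows with the error $\Delta$ of this estimate. We determine how accurate the estimate must be for any algorithm. Consider a realizable policy class whose log-ratios have rank $d$ on each prompt, accessed by sampling and likelihood evaluation, and let $\beta$ be the KL coefficient. We prove that, up to polynomial factors, the worst-case sample complexity of learning from one generation per prompt is

$$\exp\Big(\widetilde\Theta\big(\min\{\,d,\ 1/\beta,\ (d\Delta^2/\beta^2)^{1/3}\}\big)\Big).$$

For $\Delta\le\beta/\sqrt d$, a new algorithm has no error floor. Above this threshold by logarithmic factors, the floor of $A^\star$-PO is essentially unavoidable, even with deterministic binary rewards. Two generations per prompt give polynomial sample complexity with no value estimate, so one and two generations are exponentially separated.

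## 1 Introduction

Reinforcement learning (RL) for language models has to separate the quality of a response from the difficulty of its prompt. PPO (Schulman et al., 2017) does this with a critic. GRPO (Shao et al., 2024) and REBEL (Gao et al., 2024) compare several generations for the same prompt. $A^\star$-PO (Brantley et al., 2025) takes a third route. It estimates the optimal KL-regularized value of every prompt offline, then trains by least squares on a single generation per prompt.

The third route depends on the quality of the estimate. With value error $\Delta$ and a policy class of dimension $d$, the analysis of $A^\star$-PO leaves a regularized suboptimality of order $\sqrt d\,\Delta$, however long the online stage runs. Accurate values are expensive, and the published implementation uses biased ones, computed at a different temperature. It is not clear whether the floor belongs to least squares or to the single generation. We therefore ask: ***How accurately must the optimal value be known for one generation per prompt to suffice?***

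We answer with upper and lower bounds whose exponents match up to a logarithmic factor. **When $\Delta\le\beta/\sqrt d$, the floor can be removed entirely.** Our algorithm uses the $A^\star$-PO residual to discard policies and uses clipped importance weights to rank the rest. As a consequence, the number of offline samples per prompt no longer depends on the target accuracy. **For larger $\Delta$, every single-generation learner needs a number of prompts exponential in $(d\Delta^2/\beta^2)^{1/3}$**, until this exponent reaches $\min\{d,1/\beta\}$. In particular, a learner with no critic, no second generation and no value estimate can be exponentially slow.

The cube root has a short explanation. To hide the optimal policy among $M$ decoys, the log-likelihoods of the decoys must be separated by about $\ln M$. Rank $d$ forces them to fluctuate by a fraction $\sqrt{\ln M/d}$ of this separation. The value error has to mask these fluctuations, which requires $\Delta/\beta\gtrsim(\ln M)^{3/2}/\sqrt d$.

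## 2 Preliminary

Prompts $x$ are drawn from $\rho$, and responses $y$ lie in a finite set. The reward $r(x,y)\in[0,1]$ is deterministic, the reference policy $\pi_{\rm ref}$ has full support, and $\beta\in(0,1]$. The objective $\mathbb E_{x,y\sim\pi}[r]-\beta\,\mathbb E_x\mathsf{KL}(\pi\|\pi_{\rm ref})$ is maximized by

$$\pi^\star(y|x)=\pi_{\rm ref}(y|x)\,e^{(r(x,y)-V^\star(x))/\beta},\qquad V^\star(x)=\beta\ln\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}e^{r(x,y)/\beta}.$$

We measure a policy by

$$\mathsf{Err}(\pi):=\mathbb E_{x\sim\rho}\,\mathsf{KL}\big(\pi(\cdot|x)\,\|\,\pi^\star(\cdot|x)\big).$$

Its regularized suboptimality equals $\beta\,\mathsf{Err}(\pi)$. By Pinsker's inequality, its expected reward is within $\sqrt{\mathsf{Err}(\pi)/2}$ of that of $\pi^\star$.

The learner has a finite indexed policy class $\Pi$ and an estimate $\widehat V$ of $V^\star$. To count generations, we use an oracle model in the spirit of the sample-and-evaluate framework of Huang et al. (2024).

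**Definition 1 (single-generation learner).** In each of $T$ rounds, an independent prompt $x\sim\rho$ is drawn and the learner is told $\widehat V(x)$. It selects a policy from $\Pi\cup\{\pi_{\rm ref}\}$, possibly at random. One response $y$ is sampled from that policy, and the learner receives the *record*

$$\big(r(x,y),\ \pi_{\rm ref}(y|x),\ (\pi(y|x))_{\pi\in\Pi}\big).$$

It sees nothing else about $x$ or $y$. After round $T$ it outputs a possibly random $\widehat\pi\in\Pi\cup\{\pi_{\rm ref}\}$. Computation is unlimited.

A record suffices to evaluate the $A^\star$-PO loss, or a sequence-level importance-weighted objective, at every policy in the class. A *two-generation learner* is defined in the same way but obtains two records for each prompt.

## 3 Algorithm

Suppose that $|\widehat V-V^\star|\le\Delta$, and write $\alpha:=\Delta/\beta$. The $A^\star$-PO loss is $\beta^2R_\pi^2$, where $R_\pi$ is the residual

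$$R_\pi(x,y):=\ln\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}-\frac{r(x,y)-\widehat V(x)}{\beta}=u_\pi(x,y)+b(x).\tag{1}$$

Here $u_\pi:=\ln(\pi/\pi^\star)$ and $b:=(\widehat V-V^\star)/\beta\in[-\alpha,\alpha]$. Least squares cannot tell $b$ apart from a real error in $\pi$. Algorithm 1 uses the residual in two other ways.

> **Algorithm 1: Importance weighting with a residual veto**
>
> **Input:** class $\Pi$, tolerance $\alpha$, clipping level $K$, step size $\eta$, number of rounds $T$.
>
> Set $w_1(\pi)=1$ for all $\pi\in\Pi$. For $t=1,\dots,T$:
>
> 1. Let $q_t\propto w_t$ and $\mu_t=\sum_\pi q_t(\pi)\pi$. Draw $\pi_t\sim q_t$ and one response $y_t\sim\pi_t(\cdot|x_t)$.
> 2. For each $\pi\in\Pi$, compute
> $$I_t(\pi)=\mathbf 1\{|R_\pi(x_t,y_t)|\le\alpha\},\qquad \ell_t(\pi)=\min\Big\{\frac{\pi(y_t|x_t)}{\mu_t(y_t|x_t)},K\Big\}\big(R_\pi(x_t,y_t)+\alpha\big).$$
> 3. Set $w_{t+1}(\pi)=w_t(\pi)\,I_t(\pi)\,e^{-\eta\ell_t(\pi)}$.
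>
> **Output:** one of $\pi_1,\dots,\pi_T$, chosen uniformly.

The veto $I_t$ never removes $\pi^\star$, because $R_{\pi^\star}=b$. Without clipping, the loss of $\pi$ on prompt $x$ has mean $\mathsf{KL}(\pi\|\pi^\star)+b(x)+\alpha$. The value error then shifts all policies equally and cancels from every comparison.

Importance ratios can be as large as $e^{\Theta(1/\beta)}$, so they must be clipped. The main step of the analysis shows that frequent clipping forces frequent vetoes, and vetoes cannot be frequent for long. Since surviving policies have nonnegative losses, clipping can only favor a poorly covered policy. This is a mild form of optimism.

## 4 Theory

The results of this section support one conclusion:

> **In the worst case, and up to logarithmic factors, one generation per prompt suffices exactly when $V^\star$ is known to accuracy $\beta/\sqrt d$, unless $d$ or $1/\beta$ is itself logarithmic.**

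Our first two assumptions are those of Brantley et al. (2025).

**Assumption 1.** $\pi^\star\in\Pi$.

**Assumption 2.** For some $C_l\ge1$, all $\pi\in\Pi$ satisfy $\|\beta\ln(\pi/\pi_{\rm ref})\|_\infty\le C_l$. We write $L:=2C_l/\beta$.

**Assumption 3.** For each $x$, the functions $y\mapsto\ln\frac{\pi(y|x)}{\pi'(y|x)}$, for $\pi,\pi'\in\Pi$, span a space of dimension at most $d$, where $d\ge1$.

**Assumption 4.** $|\widehat V(x)-V^\star(x)|\le\Delta$ for all $x$, where $\Delta\in[0,1]$.

The learner knows $\beta,C_l,d$ and $\Delta$. No coverage by $\pi_{\rm ref}$ is assumed.

Assumption 3 holds whenever $\pi(y|x)\propto\pi_{\rm ref}(y|x)\exp\langle f_\pi(x),\phi(x,y)\rangle$ with $\phi\in\mathbb R^{d-1}$ and arbitrary maps $f_\pi$. The argument that Brantley et al. give for log-linear policies shows that it bounds their decoupling coefficient by $d$. For a no-regret oracle with regret $\mathsf{Reg}(T)$, their proof then gives, up to a confidence term,

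$$\mathsf{Err}\ \lesssim\ \frac1\beta\sqrt{\frac{d\,\mathsf{Reg}(T)}{T}}+\frac{\sqrt d\,\Delta}{\beta}.\tag{2}$$

Our first result has no term that persists as $T\to\infty$, once $\eta$ is tuned.

**Theorem 1.** *Suppose Assumptions 1–4 hold. Fix an integer $k\ge1$ and let*

$$m=2\binom{d+k-1}{k},\qquad\gamma=m^{1/(2k)},\qquad K=2e^{2\alpha(1+\gamma)}.$$

*For $0<\eta\le1/(4LK)$, Algorithm 1 satisfies*

$$\mathbb E\,\mathsf{Err}(\widehat\pi)\le\frac{\ln|\Pi|}{\eta T}+\eta\,(2\alpha^2K+32L^2m).$$

*In particular, if $\Delta\le\beta/\sqrt d$, then $k=1$ and a suitable $\eta$ give*

$$\mathbb E\,\mathsf{Err}(\widehat\pi)\lesssim\frac{C_l}{\beta}\sqrt{\frac{d\ln|\Pi|}{T}}.$$

For larger $\Delta$, the constant $K$ grows exponentially. The next theorem shows that this cannot be avoided. Define

$$\kappa:=\min\big\{d,\ 1/\beta,\ (d\Delta^2/\beta^2)^{1/3}\big\}.$$

**Theorem 2.** *Let $T\ge1$ and $M=100T$, and suppose $\ln M\le\kappa/1024$. For every single-generation learner there is an instance satisfying Assumptions 1–4, with $C_l=1$, $|\Pi|=M$ and constant $\widehat V$, on which*

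$$\mathbb E\,\mathsf{Err}(\widehat\pi)\ \ge\ \frac1{80}\min\Big\{\frac1\beta,\ \frac\Delta\beta\sqrt{\frac d{\ln M}}\Big\}\ >\ 1.$$

*The instance can be taken from either of two families.*

*(a) Rewards are binary. The policy $\pi^\star$ has accuracy at least $0.99$, while $\widehat\pi$ has expected accuracy at most $0.06$.*

*(b) The objects $\rho,\pi_{\rm ref},\Pi$ and $\widehat V$ are the same throughout the family. Only the $[0,1]$-valued reward is unknown.*

In this regime, the floor in (2), capped at the trivial bound of order $1/\beta$, is optimal among all single-generation learners up to a factor of order $\sqrt{\ln M}$. Combining the two directions gives the sample complexity.

**Theorem 3.** *Let $\epsilon\in(0,1]$ and $M\ge\max\{2,e^{\kappa/1024}\}$. Let $T^\star$ be the least $T\ge1$ for which some single-generation learner has $\mathbb E\,\mathsf{Err}(\widehat\pi)\le\epsilon$ on every instance satisfying Assumptions 1–4 with $C_l=1$ and $|\Pi|\le M$. For an absolute constant $C$,*

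$$\frac{e^{\kappa/1024}}{100}\ \le\ T^\star\ \le\ C\,e^{C\kappa\ln(2d/\beta)}\cdot\frac{d\ln M}{(\beta\epsilon)^3}.$$

*When $\kappa=(d\Delta^2/\beta^2)^{1/3}$, the factor $\ln(2d/\beta)$ can be replaced by $(\ln ed)^{1/3}$.*

The obstruction comes from having only one generation. The following guarantee is of a familiar kind (Zhang, 2022; Xie et al., 2024), and we prove it to place both sides of the comparison in the same model.

**Proposition 1.** *Under Assumptions 1–3, a two-generation learner that ignores $\widehat V$ achieves $\mathbb E\,\mathsf{Err}(\widehat\pi)\le9L\sqrt{d\ln|\Pi|/T}$.*

Three consequences are worth stating. In each, take $\beta=1/d$ and $C_l=1$.

- **A narrow threshold.** The sample complexity is polynomial when $\Delta\lesssim\beta\ln d/\sqrt d$, by Theorem 1 with $k=1$. It is superpolynomial when $\Delta\gg\beta(\ln d)^{3/2}/\sqrt d$.
- **A constant-factor estimate is not enough.** Knowing the partition function $e^{V^\star/\beta}$ within a factor of $e$ means $\Delta=\beta$. The sample complexity is then $\exp(\widetilde\Theta(d^{1/3}))$.
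- **One versus two generations.** Having no value information corresponds to $\widehat V\equiv1/2$ and $\Delta=1/2$. One generation per prompt then needs $e^{\Omega(d)}$ prompts, whereas two need $\mathrm{poly}(d)$.

**Case study: the offline stage of $A^\star$-PO.** The offline stage draws $N$ responses from $\pi_{\rm ref}$ for each prompt and sets $\widehat V(x)=\beta\ln\big(\frac1N\sum_ie^{r(x,y_i)/\beta}\big)$. The bound of Brantley et al. needs $N$ to grow like $\epsilon^{-4}$ for a reward gap of $\epsilon$. With Algorithm 1 as the online stage, one value of $N$ serves every $\epsilon$.

**Corollary 1.** *Suppose Assumptions 1–3 hold, the prompt set $\mathcal X$ is finite, rewards are binary, and $\pi_{\rm ref}$ is correct with probability at least $v_{\rm ref}>0$ on every prompt. Let $N\ge12d\ln(2|\mathcal X|/\delta)/v_{\rm ref}$. With probability at least $1-\delta$ over the offline stage, Algorithm 1 with $\alpha=1/\sqrt d$ achieves*

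$$\mathbb E\,\mathsf{Err}(\widehat\pi)\lesssim\frac{C_l}{\beta}\sqrt{\frac{d\ln|\Pi|}{T}}.$$

The online cost does not depend on $v_{\rm ref}$. All proofs are in Appendices A–D.

## 5 Related Work

**Value targets in regression-based RL.** The closest work is Brantley et al. (2025), which supplies our setting and the bound (2). Xu et al. (2026) and Sakhi et al. (2026) study how the choice of normalizer changes the policy targeted by least squares. Cao et al. (2026) show that a consistent off-policy gradient update needs either trajectory importance weights or the optimal soft value as its baseline. Their result concerns stationary points of a family of updates. Ours concerns the sample complexity of all learners in Definition 1, and our algorithm needs both ingredients. Huang et al. (2024), Foster et al. (2025) and Rege (2026) study other limits imposed by sampling access.

**Misspecified and semiparametric bandits.** Du et al. (2020) and Lattimore et al. (2020) show that uniform misspecification $\Delta$ in a linear model is amplified to about $\sqrt d\,\Delta$, at every scale of $\Delta$. We borrow their nearly orthogonal vectors and their use of core sets. Their error varies with the action, while ours is constant across responses, which is why our floor can disappear. Action-independent errors are the subject of semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018). Those algorithms cancel the error by centering the features over all actions. A single record does not allow this, and Theorem 2 shows that no substitute exists.

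**Techniques.** Algorithm 1 builds on EXP4 (Auer et al., 2002), truncated importance sampling (Ionides, 2008) and the optimistic bias of implicit exploration (Neu, 2015). Lemma 2 is a known type of statement. It combines the tensor-power argument of Alon (2009) and Barvinok (2014) with a determinant exchange argument from optimal design (Madan et al., 2019). Appendix C uses the coverability coefficient of Xie et al. (2023).

## 6 Conclusion

The accuracy of the optimal value decides whether RL from one generation per prompt is tractable, and the cost of inaccuracy follows a cube-root law. The exponents in our bounds differ by a logarithmic factor. Algorithm 1 enumerates the policy class and relies on deterministic rewards, so an efficient or noise-tolerant version remains open.

The lower bound holds in the oracle model of Definition 1, where the learner cannot choose to revisit a prompt. It concerns systematic value error. It does not show that the Monte Carlo sample size in Corollary 1 is necessary.

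## Appendix A. Proof of Theorem 1

We first derive a potential inequality that credits the learner for vetoes. We then bound the bias caused by clipping, and finally show that vetoes pay for this bias. Throughout, $|u_\pi|\le L$, $2\alpha\le L$ and $L\ge2$.

**Step 1.** We use only two facts: $I_t(\pi^\star)=1$, and $\ell_t(\pi)\ge0$ whenever $I_t(\pi)=1$. Let $W_t=\sum_\pi w_t(\pi)$. Since $\ln z\le z-1$, and $e^{-s}\le1-s+s^2/2$ for $s\ge0$,

$$\ln\frac{W_{t+1}}{W_t}\le\mathbb E_{\pi\sim q_t}\Big[-(1-I_t)-\eta I_t\ell_t+\frac{\eta^2}2I_t\ell_t^2\Big].$$

Also $W_1=|\Pi|$ and $W_{T+1}\ge\exp(-\eta\sum_t\ell_t(\pi^\star))$. Summing over $t$ gives

$$\sum_{t=1}^T\Big(\mathbb E_{q_t}\Big[\frac{1-I_t}\eta+I_t\ell_t\Big]-\ell_t(\pi^\star)\Big)\le\frac{\ln|\Pi|}\eta+\frac\eta2\sum_{t=1}^T\mathbb E_{q_t}[I_t\ell_t^2].\tag{3}$$

**Step 2.** This step holds for any $K>0$. Condition on the past and on $x_t=x$, and drop $t$ and $x$ from the notation. The response has law $\mu$. Define the veto probability and the clipping probability by

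$$p=\mathbb E_{\pi\sim q}\Pr_{y\sim\mu}\big(|R_\pi(y)|>\alpha\big),\qquad c=\mathbb E_{\pi\sim q}\Pr_{y\sim\pi}\big(\pi(y)>K\mu(y)\big).$$

Because $R_{\pi^\star}+\alpha=b+\alpha\ge0$,

$$\mathbb E_y\,\ell(\pi^\star)=(b+\alpha)\sum_y\min\{\pi^\star(y),K\mu(y)\}\le b+\alpha.$$

When $I=1$ we have $0\le R_\pi+\alpha\le2\alpha$. Therefore

$$\mathbb E_y\mathbb E_q[I\ell^2]\le4\alpha^2K\,\mathbb E_q\mathbb E_{y\sim\mu}\frac{\pi(y)}{\mu(y)}=4\alpha^2K.$$

For the remaining term, note that $R_\pi+\alpha\le2L$ and that, at every $y$,

$$0\le\pi-\min\{\pi,K\mu\}\,I\le\pi\,\mathbf 1\{\pi>K\mu\}+K\mu\,(1-I).$$

By (1), it follows that

$$\mathbb E_q\mathsf{KL}(\pi\|\pi^\star)+b+\alpha=\mathbb E_q\sum_y\pi(y)\big(R_\pi(y)+\alpha\big)\le\mathbb E_y\mathbb E_q[I\ell]+2L(c+Kp).$$

Insert these three bounds into the expectation of (3). The terms $b+\alpha$ cancel. For $\eta\le1/(4LK)$ we have $2LKp\le p/(2\eta)$, so

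$$\mathbb E\,\mathsf{Err}(\widehat\pi)\le\frac{\ln|\Pi|}{\eta T}+2\eta\alpha^2K+\frac1T\sum_{t=1}^T\mathbb E\Big[2Lc_t-\frac{p_t}{2\eta}\Big].\tag{4}$$

**Step 3.** We now bound $c$ in terms of $p$. The tool is a decoupling inequality for tail probabilities, proved in Appendix A.1. The constants $m$ and $\gamma$ are those of Theorem 1.

**Lemma 1.** *Let $F$ be a linear space of real functions on a finite set, with $\dim F\le d$. Let $(P,f)$ be a random pair, where $P$ is a distribution on that set and $f\in F$. Write $\bar P=\mathbb EP$. If $s\ge0$ and $\mathbb E\,\bar P(|f|>s)\le p$, then $\mathbb E\,P(|f|>\gamma s)\le2\sqrt{mp}$.*

By (1), $|u_\pi|>2\alpha$ implies $|R_\pi|>\alpha$. Hence $\mathbb E_{\pi\sim q}\,\mu(|u_\pi|>2\alpha)\le p$. Lemma 1 applied to the pair $(\pi,u_\pi)$ gives

$$\mathbb E_{\pi\sim q}\,\pi(|u_\pi|>2\alpha\gamma)\le2\sqrt{mp}.$$

Let $B$ be the set of $y$ for which $q(\{\pi':|u_{\pi'}(y)|>2\alpha\})>1/2$. Markov's inequality gives $\mu(B)\le2p$. For $y\notin B$, we have $\mu(y)\ge\frac12e^{-2\alpha}\pi^\star(y)$. If also $|u_\pi(y)|\le2\alpha\gamma$, then

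$$\pi(y)\le e^{2\alpha\gamma}\pi^\star(y)\le K\mu(y).$$

Since $\mathbb E_q\,\pi(B)=\mu(B)$, we conclude that $c\le2p+2\sqrt{mp}\le4\sqrt{mp}$. By AM–GM,

$$2Lc-\frac p{2\eta}\le8L\sqrt{mp}-\frac p{2\eta}\le32\eta L^2m.$$

Together with (4), this proves the first claim.

For the second claim, $k=1$ and $\alpha\le1/\sqrt d$ give $m=2d$ and $2\le K\le2e^{2+2\sqrt2}$. If $\ln|\Pi|\le dT$, take $\eta=\frac1{4LK}\sqrt{\ln|\Pi|/(dT)}$. Otherwise the claim follows from $\mathsf{Err}\le L$. ∎

### A.1 Proof of Lemma 1

We use a core-set lemma, proved in Appendix A.2.

**Lemma 2.** *Let $F$ be a linear space of real functions on a finite set $S$, with $\dim F\le d$. There is a set $S_0\subseteq S$ with $|S_0|\le m$ such that $\max_S|f|\le\gamma\max_{S_0}|f|$ for all $f\in F$.*

Draw $z_0\sim P$. Draw $z_1,\dots,z_n\sim\bar P$ independently of each other and of $(P,f,z_0)$. Marginally, $z_0,\dots,z_n$ are i.i.d.

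Call an index $j$ *exposed* if some $g\in F$ has $|g(z_j)|>\gamma\max_{l\ne j}|g(z_l)|$, where an empty maximum is zero. Apply Lemma 2 on the index set $\{0,\dots,n\}$. No index outside $S_0$ is exposed, so at most $m$ indices are. By exchangeability, index $0$ is exposed with probability at most $m/(n+1)$.

If $|f(z_0)|>\gamma s$, then either $0$ is exposed or $|f(z_l)|>s$ for some $l\ge1$. Thus

$$\mathbb E\,P(|f|>\gamma s)\le\frac m{n+1}+np.$$

Take $n=\lfloor\sqrt{m/p}\rfloor$, or let $n\to\infty$ if $p=0$. ∎

### A.2 Proof of Lemma 2

We may assume $|S|>m$ and $F\ne\{0\}$. Let $G$ be the span of the degree-$k$ monomials in a basis of $F$. It contains $f^k$ for every $f\in F$, and $\dim G\le m/2$. For $i\in S$, let $a_i$ be the vector of values at $i$ of a basis of $G$. These vectors span $\mathbb R^{\dim G}$.

Choose $S_0$ of size $m$ to maximize $\det\sum_{i\in S_0}a_ia_i^\top$. The maximum is positive. Fix $j\notin S_0$ and put

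$$A=\sum_{i\in S_0\cup\{j\}}a_ia_i^\top,\qquad\lambda_i=a_i^\top A^{-1}a_i.$$

Deleting the term $i$ from $A$ multiplies its determinant by $1-\lambda_i$. By maximality, $\lambda_j$ is the smallest of these $m+1$ numbers. They sum to $\dim G$, so $\lambda_j\le1/2$.

For $g\in G$, Cauchy–Schwarz gives $g(j)^2\le\lambda_j\sum_{i\in S_0\cup\{j\}}g(i)^2$. Therefore

$$g(j)^2\le\sum_{i\in S_0}g(i)^2\le m\max_{S_0}g^2.$$

Take $g=f^k$ and extract the $2k$-th root. ∎

## Appendix B. Proof of Theorem 2

We first reduce the theorem to two properties of a family of instances, and then construct the two families. Set

$$n=d-3,\qquad\tau=\sqrt{\frac{8\ln M}n},\qquad h=\frac14\min\Big\{\frac1\beta,\frac\alpha\tau\Big\},\qquad H=\min\Big\{\frac1\beta,\ \alpha\sqrt{\frac d{\ln M}}\Big\}.$$

The hypothesis $\ln M\le\kappa/1024$ gives $n\ge d/2\ge512\ln M$ and $H\ge1024\ln M$. Consequently,

$$\tau\le\tfrac18,\qquad4h\tau\le\alpha,\qquad\beta h\le\tfrac14,\qquad h\ge H/16\ge6\ln M.\tag{5}$$

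In particular, $Me^{-h/2}\le M^{-2}$. The responses are $\{0,1,\dots,M\}$, and $\Pi=\{\pi_1,\dots,\pi_M\}$.

**Step 1: reduction.** Suppose we have instances indexed by $i\in[M]$, sharing one constant $\widehat V$, with the following properties.

- **(P1)** In instance $i$, $\pi^\star=\pi_i$. On every prompt and for every $j\in[M]\setminus\{i\}$,
$$\pi_j(j)=1-\frac1M,\qquad\pi_{\rm ref}(j)\ge\frac{1-1/M}M,\qquad\pi_i(j)\le e^{-h/2}.$$
- **(P2)** There are laws $Q_1,\dots,Q_M$, not depending on $i$, such that for $j\in[M]\setminus\{i\}$ the record of $(x,j)$, with $x\sim\rho$, is within total variation $3/M^2$ of $Q_j$.

Consider a simulated experiment in which selecting $\pi_j$ returns a draw from $Q_j$, and selecting $\pi_{\rm ref}$ returns a draw from $\frac1M\sum_jQ_j$. In instance $i$, consider any selection other than $\pi_i$. By (P1) and (P2), the real and simulated records are within total variation $2/M+3/M^2\le3/M$.

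The simulated run selects or outputs at most $T+1$ policies. So there is an $i$ such that $\pi_i$ is among them with probability at most $(T+1)/M$. Fix this $i$ and couple the two runs round by round. While the runs agree and $\pi_i$ has not been selected, each round separates them with probability at most $3/M$. In instance $i$, therefore,

$$\Pr(\widehat\pi=\pi_i)\le\frac{4T+1}M\le0.05.\tag{6}$$

Let $E=[M]\setminus\{i\}$. By (P1), every possible output $\pi$ other than $\pi_i$ has $\pi(E)\ge0.98$, while $\pi_i(E)\le Me^{-h/2}\le e^{-h/3}$. Data processing gives

$$\mathsf{KL}(\pi\|\pi_i)\ge\pi(E)\ln\frac1{\pi_i(E)}-\ln2\ge\frac h4,$$

where we used $h\ge6\ln100$. With (6), this yields $\mathbb E\,\mathsf{Err}(\widehat\pi)\ge h/5\ge H/80>1$.

**Step 2: the binary family.** In instance $i$, response $i$ has reward $1$ and all others have reward $0$.

A prompt consists of independent uniform vectors $\sigma_l\in\{\pm1\}^n$, for $l\in[M]\setminus\{i\}$, together with an independent variable $\zeta$ distributed as the average of $n$ uniform signs. Put $\xi_{lj}=\langle\sigma_l,\sigma_j\rangle/n$.

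Let $\rho$ be this law conditioned on $|\zeta|\le\tau$ and $|\xi_{lj}|\le\tau$ for all $l\ne j$. By Hoeffding's inequality, the excluded event has probability at most $M^2\cdot2e^{-n\tau^2/2}=2/M^2$. Define

$$Z=\frac{e^{h(1-\zeta)}}{M-1},\qquad v=\frac{Z-1}{e^{1/\beta}-1}.$$

By (5), $M^2\le Z\le e^{3h/2}\le e^{3/(8\beta)}$. Hence $0<v\le Ze^{-1/\beta}\le1/(2M)$. For $l,j\in[M]\setminus\{i\}$, set

$$\pi_{\rm ref}(j)=\frac1M,\qquad\pi_l(j)=\Big(1-\frac1M\Big)e^{-h(1-\xi_{lj})},\qquad\pi_{\rm ref}(i)=\pi_l(i)=v.$$

Each of these policies puts its remaining mass on response $0$.

Let $\pi_i=\pi^\star$. Its partition function is $1+v(e^{1/\beta}-1)=Z$, so

$$\pi_i(j)=\frac1{MZ}=\Big(1-\frac1M\Big)e^{-h(1-\zeta)}\qquad\text{for }j\in[M]\setminus\{i\}.\tag{7}$$

Assumption 1 and (P1) are immediate. We check the other conditions.

- *Assumption 2.* We have $\pi_{\rm ref}(0)=1/M-v\ge1/(2M)$ and $0\le\pi_{\rm ref}(0)-\pi_l(0)\le M^{-2}$. So the remaining masses are positive, and $\pi_l(0)/\pi_{\rm ref}(0)\in[1/2,1]$. At all other responses, $|\ln(\pi_l/\pi_{\rm ref})|\le3h/2\le1/\beta$. For $\pi_i$, use $|r-V^\star|\le1$.
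- *Assumption 3.* On $[M]\setminus\{i\}$, the log-probability of each policy is an affine function of $\sigma_j$. Responses $0$ and $i$ add two dimensions, for a total of at most $n+3=d$.
- *Assumption 4.* Take $\widehat V=\beta(h-\ln(M-1))$. Then $|\widehat V-V^\star|=\beta h|\zeta|\le\Delta$.
- *(P2).* Fix $j\in[M]\setminus\{i\}$ and remove the conditioning. Then $\zeta$ and the variables $\xi_{lj}$, for $l\notin\{i,j\}$, are i.i.d. By (7), the record at $j$ has reward $0$, reference likelihood $1/M$ and $\pi_j$-likelihood $1-1/M$. Its other $M-1$ likelihoods are i.i.d. copies of $(1-1/M)e^{-h(1-\zeta)}$. This law does not depend on $i$, and we call it $Q_j$. Conditioning changes it by at most $2/M^2$ in total variation.

Finally, $\pi^\star$ has accuracy at least $1-1/Z\ge0.99$. Every other possible output has accuracy at most $1/(2M)$. With (6), this proves part (a).

**Step 3: the family with a fixed class.** A prompt consists of independent variables $f_l\sim N(0,I_n/n)$ and $s_l\sim N(0,1/n)$, for $l\in[M]$.

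Let $\phi_l\in\mathbb R^n$ be a unit vector, chosen as a measurable function of $(f_l,s_l)$, such that $\langle f_l,\phi_l\rangle=\frac12+s_l$ whenever $\|f_l\|\ge|\frac12+s_l|$. Put $\xi_{lj}=\langle f_l,\phi_j\rangle$. For $l\ne j$, this variable is $N(0,1/n)$.

Let $\rho$ be this law conditioned on $\|f_l\|\ge3/4$, $|s_l|\le\tau$ and $|\xi_{lj}|\le\tau$ for all $l\ne j$. By Gaussian and chi-square tail bounds, the excluded event has probability at most

$$2M^2e^{-n\tau^2/2}+Me^{-n/15}\le3/M^2.$$

For $l,j\in[M]$, set

$$\pi_{\rm ref}(j)=\frac{1-1/M}M,\qquad\pi_l(j)=\Big(1-\frac1M\Big)e^{2h(\xi_{lj}-s_l)-h},$$

with the remaining mass on response $0$. Take $\widehat V=1/2$. None of these objects depends on $i$.

The exponent in $\pi_l(j)$ is zero for $j=l$. By (5), it lies in $[-3h/2,-h/2]$ otherwise. Hence $\pi_l(0)/\pi_{\rm ref}(0)\in[1/2,1]$, and $|\ln(\pi_l/\pi_{\rm ref})|\le3h/2$ everywhere, which gives Assumption 2. On $[M]$, log-probabilities are affine in $\phi_j$, which gives Assumption 3.

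In instance $i$, define

$$r(x,y)=\beta\ln\frac{\pi_i(y|x)}{\pi_{\rm ref}(y|x)}+\frac12+4\beta hs_i.$$

By (5), $|r-\frac12|\le2\beta h\le\frac12$. Moreover $\pi^\star=\pi_i$ and $V^\star=\frac12+4\beta hs_i$. So Assumptions 1 and 4 and property (P1) hold.

For (P2), fix $j\in[M]\setminus\{i\}$ and remove the conditioning. The reward at $j$ is

$$\beta(\ln M-h)+\tfrac12+2\beta h\,(\xi_{ij}+s_i).$$

The likelihoods under $\pi_j$ and $\pi_{\rm ref}$ are constants on the support of $\rho$. The other likelihoods are a fixed function of the differences $\xi_{lj}-s_l$, for $l\ne j$.

Given $\phi_j$, the variables $\xi_{lj}$ and $s_l$, for $l\ne j$, are i.i.d. $N(0,1/n)$. The sum and the difference of two such variables are independent. Thus $\xi_{ij}+s_i$ and the $M-1$ differences are i.i.d. $N(0,2/n)$. Let $Q_j$ be the law of the record built from such variables and the two constants. It does not depend on $i$, and conditioning changes it by at most $3/M^2$. This proves part (b). ∎

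## Appendix C. Proof of Theorem 3

For the lower bound, apply Theorem 2 with $T=\lfloor e^{\kappa/1024}/100\rfloor$. If this number is zero, there is nothing to prove. For the upper bound, $L=2/\beta$, and we distinguish two cases.

**Case 1: $\kappa=(d\alpha^2)^{1/3}$.** Since $\kappa\le d$, we have $\alpha\le d$, and hence $\alpha\le\kappa$. Put $\Lambda=\ln(ed)$ and $k=1+\lfloor\kappa\Lambda^{-2/3}\rfloor$. The bounds $\binom{d+k-1}k\le d^k$ and $\binom{d+k-1}k\le(e(d+k)/k)^k$ give

$$m\le2d\,e^{\kappa\Lambda^{1/3}},\qquad\gamma\le\sqrt{2e}\,\big(\sqrt{d/k}+1\big).$$

Also $\alpha\sqrt{d/k}=\kappa^{3/2}/\sqrt k\le\kappa\Lambda^{1/3}$. Therefore $K\le2e^{O(\kappa\Lambda^{1/3})}$.

Apply Theorem 1 with $\eta=\epsilon/(2L^2(K+32m))$, which is at most $1/(4LK)$. The error is at most $\epsilon$ once

$$T\ge\frac{4L^2(K+32m)\ln M}{\epsilon^2}.$$

**Case 2: $\kappa=1/\beta$ or $\kappa=d$.** Let $\Gamma$ be an upper bound on $\sum_y\max_{\pi\in\Pi}\pi(y|x)$ for all $x$. The clipping probability in Appendix A satisfies

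$$c\le\sum_y\mu(y)\,\mathbf 1\{\max_\pi\pi(y)>K\mu(y)\}\le\frac\Gamma K.$$

Use (4) with $K=6L\Gamma/\epsilon$ and $\eta=\epsilon/(3L^2K)$. The error is at most $\epsilon$ once $T\ge54L^3\Gamma\ln M/\epsilon^3$.

If $\kappa=1/\beta$, Assumption 2 allows $\Gamma=e^{1/\beta}$.

If $\kappa=d$, fix $x$. The functions $u_\pi(x,\cdot)$ lie in a sup-norm ball of radius $L$, in a space of dimension at most $d$. By the volume bound, they have a $1$-net of at most $(2L+1)^d$ elements chosen from among them. Every policy is pointwise at most $e$ times a policy in this net. So we may take $\Gamma=e(5/\beta)^d$. ∎

## Appendix D. Proofs of Proposition 1 and Corollary 1

### D.1 Proof of Proposition 1

Modify Algorithm 1 as follows. Draw two independent responses $y,y'\sim\mu_t(\cdot|x_t)$. Compute $R_\pi$ with $\widehat V\equiv0$, so that $|R_\pi|\le L$. Use

$$I_t(\pi)=\mathbf 1\{R_\pi(y)=R_\pi(y')\},\qquad\ell_t(\pi)=R_\pi(y)+L\in[0,2L].$$

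Inequality (3) still holds. Fix a round and a prompt, and let $p=\mathbb E_{\pi\sim q}\Pr_{y,y'\sim\mu}(u_\pi(y)\ne u_\pi(y'))$ be the veto probability. By (1),

$$\mathbb E_{y,y'}\big[\mathbb E_q[I\ell]-\ell(\pi^\star)\big]\ge\mathbb E_q\mathbb E_\mu u_\pi-2Lp.$$

Apply Lemma 1 on pairs of responses, with $k=1$, $s=0$, $P=\pi\otimes\mu$ and $f(y,y')=u_\pi(y)-u_\pi(y')$. Since $|f|\le2L$,

$$\mathbb E_q\mathsf{KL}(\pi\|\pi^\star)-\mathbb E_q\mathbb E_\mu u_\pi=\mathbb E_q\mathbb E_{\pi\otimes\mu}f\le4L\sqrt{2dp}.$$

Next,

$$2Lp+4L\sqrt{2dp}-\frac p\eta\le8L\sqrt{dp}-\frac p\eta\le16\eta L^2d.$$

Together with $\ell^2\le4L^2$, inequality (3) gives

$$\mathbb E\,\mathsf{Err}(\widehat\pi)\le\frac{\ln|\Pi|}{\eta T}+18\eta L^2d.$$

Optimizing $\eta$ proves the claim. ∎

### D.2 Proof of Corollary 1

Let $v(x)$ and $\widehat v(x)$ be the true and empirical success probabilities of $\pi_{\rm ref}$, and put $s=1/(2\sqrt d)$. By the multiplicative Chernoff bound and a union bound, $|\widehat v(x)/v(x)-1|\le s$ for all $x$, except with probability at most $2|\mathcal X|e^{-Nv_{\rm ref}s^2/3}\le\delta$. On that event,

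$$e^{(\widehat V(x)-V^\star(x))/\beta}=\frac{1+\widehat v(x)(e^{1/\beta}-1)}{1+v(x)(e^{1/\beta}-1)}\in[1-s,\,1+s].$$

Since $s\le1/2$, this gives $|\widehat V-V^\star|\le2s\beta=\beta/\sqrt d$. Theorem 1 now applies. ∎
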